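\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}

\title{\LARGE \bf
A Short Proof of the Tracking Error Formula\\ for Sampled Linear Balance Control
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}

We give a short proof of a result of Villa, Englsberger and Wieber on the balance of legged robots, modeled as a linear inverted pendulum under sampled linear feedback with a bounded additive uncertainty. When both closed-loop poles lie in $[0,1)$ and one of them is at least the stable open-loop pole, the worst-case tracking error of the center of pressure spans $2+1/(k-1)$ times as much as the uncertainty, where $k$ is the position gain. The sampling period is absent from this formula. Our proof rests on one scalar recurrence, which replaces the diagonalization, computer algebra and case distinction of the original argument and covers repeated poles. It also shows that no stable gains with the same $k$ give a smaller ratio, which the original authors observed numerically. The optimal gain and critical sampling period of capture point feedback are recovered as well.

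\end{abstract}

\section{Introduction}

A legged robot keeps its balance by moving its Center of Pressure (CoP) within a small support polygon. Part of this polygon has to be set aside for the feedback corrections caused by imperfect sensors and actuators. The size of this margin is therefore a basic quantity in the design of a robot, and in tube-based Model Predictive Control of walking~\cite{Mayne,Villa2017}.

Villa, Englsberger and Wieber~\cite{Villa2019} computed this margin for a linear model of the Center of Mass (CoM) dynamics. They found that over a whole region of feedback gains, it does not depend on the sampling period. The difficult step is to show that an impulse response never changes sign. Their proof, the only one we know of, diagonalizes the closed loop and obtains the two modal coefficients from a computer algebra system. It then bounds one of them separately in two ranges of the velocity gain, using a further inequality on the shape of the region.

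Impulse responses of constant sign have long been studied in control theory, where they are known to reduce worst-case gains to static gains~\cite{Jayasuriya,Farina}. Second-order systems with this property are characterized in~\cite{Drummond,TaghavianLCM}. In particular, the continuous-time criterion of~\cite[Prop.~6]{TaghavianLCM} evaluates the numerator of the transfer function at the poles, and is proved by partial fractions, treating distinct and repeated poles separately. Discrete-time conditions are derived in~\cite{TaghavianDT} with Bell polynomials and a recurrence on the impulse response.

Our argument is related to these criteria, but relies on none of them. We keep from~\cite{Villa2019} the reduction to a question of sign, and answer that question differently. Removing one closed-loop pole from the impulse response leaves a geometric sequence, whose first term is the \emph{open-loop} characteristic polynomial at the other pole. The roots of this polynomial are known, so its sign is immediate. Only two standard identities on $2\times2$ matrices are needed.

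Section~\ref{sec:model} recalls the model, and Section~\ref{sec:error} defines the ratio between tracking error and uncertainty. Section~\ref{sec:ratio} states the main result, which is proved in the Appendix, and treats capture point feedback. The choice of gain and sampling period follows in Section~\ref{sec:optimal}, and Section~\ref{sec:conclusion} compares the two proofs.

\section{Walking Model and Feedback Gains} \label{sec:model}

We work in the setting of~\cite{Villa2019}. Along one horizontal axis, the CoM $c$ and the CoP $p$ satisfy $\ddot c=\omega^2(c-p+n)$, where $\omega>0$ is constant and $n$ collects the non-linear effects. Holding $p$ and $n$ constant over periods of length $\tau>0$, the state $x=[c\ \ \dot c]^T$ evolves as
\begin{equation}
x^+=Ax+B(p-n),
\end{equation}
where
\begin{align}
A&=\begin{bmatrix}\cosh(\omega\tau)&\omega^{-1}\sinh(\omega\tau)\\
\omega\sinh(\omega\tau)&\cosh(\omega\tau)\end{bmatrix},\label{eq:A}\\
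B&=\begin{bmatrix}1-\cosh(\omega\tau)\\-\omega\sinh(\omega\tau)\end{bmatrix}.\label{eq:B}
\end{align}
The matrix $A$ has trace $2\cosh(\omega\tau)$ and determinant $1$, so
\begin{equation} \label{eq:openloop}
\det(zI-A)=(z-\mathrm{e}^{-\omega\tau})(z-\mathrm{e}^{\omega\tau}).
\end{equation}

A reference motion satisfying $x_\mathit{ref}^+=Ax_\mathit{ref}+Bp_\mathit{ref}$ is tracked with the feedback
\begin{equation}
p=p_\mathit{ref}+K(x-x_\mathit{ref})+n+v,\quad K=k\begin{bmatrix}1&\lambda\end{bmatrix},
\end{equation}
in which $v$ is an uncertainty. We write
\begin{equation}
F=A+BK
\end{equation}
for the closed-loop matrix. Its eigenvalues $q_1$ and $q_2$ are the poles, and the gains are called stable when $|q_1|<1$ and $|q_2|<1$.

\section{From Uncertainties to an Error Ratio} \label{sec:error}

The tracking errors $\tilde x=x-x_\mathit{ref}$ and $\tilde p=p-p_\mathit{ref}-n$ obey
\begin{equation}
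\tilde x^+=F\tilde x+Bv,\qquad\tilde p=K\tilde x+v.
\end{equation}
In terms of the impulse response
\begin{equation}
g_i=KF^iB,\quad i\geq0,
\end{equation}
the CoP error after $j$ periods is therefore
\begin{equation}
\tilde p_j=KF^j\tilde x_0+v_j+\sum_{i=0}^{j-1}g_i\,v_{j-1-i}.
\end{equation}

Let each $v_i$ range freely over an interval of length $v_\mathit{span}$. For a given $\tilde x_0$, the possible values of $\tilde p_j$ fill an interval of length $(1+\sum_{i<j}|g_i|)\,v_\mathit{span}$. With stable gains, this length increases to a finite limit $\tilde p_\mathit{span}=r\,v_\mathit{span}$, where
\begin{equation} \label{eq:r}
r=1+\sum_{i=0}^\infty|g_i|.
\end{equation}
This is the ratio studied in~\cite{Villa2019}.

\section{Worst-Case CoP Tracking Error} \label{sec:ratio}

Consider gains whose poles are real, possibly equal, and satisfy
\begin{equation} \label{eq:gray}
0\leq q_1\leq q_2<1,\qquad q_2\geq\mathrm{e}^{-\omega\tau}.
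\end{equation}
They form the ``gray area'' of~\cite{Villa2019}. The main result of that paper is that \emph{all gains satisfying~\eqref{eq:gray} give}
\begin{equation} \label{eq:main}
r=\frac{1}{k-1}+2,
\end{equation}
an expression free of $\lambda$, $\omega$ and $\tau$. We prove it in the Appendix, together with the fact that \emph{all stable gains have $k\neq1$ and give}
\begin{equation} \label{eq:lower}
r\geq\frac{1}{k-1}+2.
\end{equation}
For a given $k$, the value~\eqref{eq:main} therefore cannot be improved, as was observed numerically in~\cite{Villa2019}.

The choice $\lambda=\omega^{-1}$ feeds back the Capture Point (CP) $\xi=c+\omega^{-1}\dot c$, whose dynamics is well known to be of first order~\cite{Sugihara,Handbook}. This gives $r$ directly, inside and outside the region~\eqref{eq:gray}. Indeed, \eqref{eq:A} and~\eqref{eq:B} yield $KA=\mathrm{e}^{\omega\tau}K$ and $KB=-k(\mathrm{e}^{\omega\tau}-1)$, hence
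\begin{equation}
KF=qK,\qquad q=1-(k-1)(\mathrm{e}^{\omega\tau}-1).
\end{equation}
So $q$ is a pole (by~\eqref{eq:openloop} if $k=0$), and the other pole is $\tr A+KB-q=\mathrm{e}^{-\omega\tau}$. These gains are thus stable exactly when
\begin{equation} \label{eq:stableCP}
0<(k-1)(\mathrm{e}^{\omega\tau}-1)<2.
\end{equation}
Since $g_i=q^iKB$, the series~\eqref{eq:r} is then geometric:
\begin{equation}
r=1+\frac{k(\mathrm{e}^{\omega\tau}-1)}{1-|q|}.
\end{equation}
Substituting $q$, we recover the second formula of~\cite{Villa2019}: \emph{for $\lambda=\omega^{-1}$ and under~\eqref{eq:stableCP},}
\begin{equation} \label{eq:CP}
r=\begin{cases}
\frac{1}{k-1}+2&\text{if }(k-1)(\mathrm{e}^{\omega\tau}-1)\leq1,\\[1.5ex]
\frac{\mathrm{e}^{\omega\tau}+1}{2-(k-1)(\mathrm{e}^{\omega\tau}-1)}&\text{if }(k-1)(\mathrm{e}^{\omega\tau}-1)\geq1.
\end{cases}
\end{equation}

\section{Optimal Gain and Critical Sampling Period} \label{sec:optimal}

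The design rules of~\cite{Villa2019} for CP feedback follow from~\eqref{eq:CP}. For a fixed $k>1$, the ratio $r$ is constant for all sampling periods up to
\begin{equation} \label{eq:tau0}
\tau_0=\omega^{-1}\ln\frac{k}{k-1}.
\end{equation}
Beyond $\tau_0$, it increases strictly, and tends to infinity as $\tau$ approaches the stability limit $\omega^{-1}\ln\frac{k+1}{k-1}$.

Suppose now that $v=k\hat\xi+\hat n$, where the CP estimation error $\hat\xi$ and the model error $\hat n$ range freely over intervals of lengths $\hat\xi_\mathit{span}>0$ and $\hat n_\mathit{span}\geq0$. Under~\eqref{eq:stableCP}, the bound~\eqref{eq:lower} and the inequality of arithmetic and geometric means give
\begin{align}
\tilde p_\mathit{span}&=r\,(k\hat\xi_\mathit{span}+\hat n_\mathit{span})\nonumber\\
&\geq3\hat\xi_\mathit{span}+2\hat n_\mathit{span}\nonumber\\
&\qquad+2(k-1)\hat\xi_\mathit{span}+\frac{\hat\xi_\mathit{span}+\hat n_\mathit{span}}{k-1}\nonumber\\
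&\geq\left(\sqrt{\hat\xi_\mathit{span}}+\sqrt{2(\hat\xi_\mathit{span}+\hat n_\mathit{span})}\right)^2.
\end{align}
This value is reached exactly when $k$ equals
\begin{equation}
k^*=1+\sqrt{\frac{\hat\xi_\mathit{span}+\hat n_\mathit{span}}{2\hat\xi_\mathit{span}}}
\end{equation}
and $\tau$ is at most the corresponding period~\eqref{eq:tau0}. When both spans are $1$~cm, we find $k^*=2$, $\tilde p_\mathit{span}=9$~cm and $\tau_0=\omega^{-1}\ln2$, which is the $216$~ms reported in~\cite{Villa2019} for the robot Toro.

\section{Discussion and Conclusion} \label{sec:conclusion}

The sign analysis behind~\eqref{eq:main} comes down to the recurrence~\eqref{eq:rec} of the Appendix, where the role of each condition in~\eqref{eq:gray} is visible. The condition $q_1\geq0$ carries the sign from one sample to the next. The conditions on $q_2$ place it between the two open-loop poles, so that the forcing term cannot reverse this sign.

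The recurrence also explains the computation in~\cite{Villa2019}. That proof writes $g_i=\alpha_1q_1^i+\alpha_2q_2^i$, which presumes distinct poles, and studies the sign of a computer-generated expression for $\alpha_2$, first for $\lambda\geq\omega^{-1}$ and then for $\lambda\leq\omega^{-1}$. Taking $i=0$ in~\eqref{eq:rec} shows that
\begin{equation}
(q_2-q_1)\,\alpha_2=\det(q_2I-A).
\end{equation}
The gains enter here only through the poles, which is why no cases are needed. Since we never divide by $q_2-q_1$, repeated poles need no limiting argument either.

As in~\cite{Villa2019}, these results concern the linear model, with an uncertainty held constant over each period. They do not cover balance recovery by stepping or by active use of angular momentum.

\section*{Appendix}

We first sum the impulse response, as in~\cite{Villa2019}, for any stable gains. The vector $u=[1\ \ 0]^T$ satisfies $(I-A)u=B$ and $Ku=k$, so
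\begin{equation}
(I-F)u=(1-k)B.
\end{equation}
As $I-F$ is invertible, we have $k\neq1$ and
\begin{equation}
r\geq1-\sum_{i=0}^\infty g_i=1-K(I-F)^{-1}B=1+\frac{k}{k-1}.
\end{equation}
This is~\eqref{eq:lower}, and equality holds if $g_i\leq0$ for all $i$.

To find the sign of $g_i$, recall the rank-one determinant formula~\cite[Sec.~0.8.5]{Horn}, familiar in control as the return difference identity. For any $2\times2$ matrix $M$, invertible or not,
\begin{equation}
\det(M+BK)=\det M+K(\adj M)B,
\end{equation}
where $\adj M=(\tr M)I-M$. Take $M=q_2I-F$. Then $\det M=0$, $\adj M=F-q_1I$ and $M+BK=q_2I-A$, so
\begin{equation} \label{eq:key}
K(F-q_1I)B=\det(q_2I-A).
\end{equation}
The Cayley--Hamilton identity $F(F-q_1I)=q_2(F-q_1I)$ gives $KF^i(F-q_1I)B=q_2^iK(F-q_1I)B$. By~\eqref{eq:key} and~\eqref{eq:openloop}, this reads
\begin{equation} \label{eq:rec}
g_{i+1}=q_1g_i+q_2^i\,(q_2-\mathrm{e}^{-\omega\tau})(q_2-\mathrm{e}^{\omega\tau}).
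\end{equation}

Now assume~\eqref{eq:gray}. The last term of~\eqref{eq:rec} is non-positive, because $\mathrm{e}^{-\omega\tau}\leq q_2<\mathrm{e}^{\omega\tau}$. Moreover $q_1\geq0$, and
\begin{equation}
g_0=\tr(BK)=q_1+q_2-2\cosh(\omega\tau)<0.
\end{equation}
By induction, $g_i\leq0$ for all $i$, which proves~\eqref{eq:main}.

\begin{thebibliography}{11}

\bibitem{Drummond}
R.~Drummond and M.~C. Turner.
Externally positive linear systems from transfer function properties.
\emph{IEEE Control Systems Letters}, 7:3908--3913, 2023.

\bibitem{Farina}
L.~Farina and S.~Rinaldi.
\emph{Positive Linear Systems: Theory and Applications}.
Wiley, 2000.

\bibitem{Horn}
R.~A. Horn and C.~R. Johnson.
\emph{Matrix Analysis}.
Cambridge University Press, second edition, 2013.

\bibitem{Jayasuriya}
S.~Jayasuriya and M.~A. Franchek.
A class of transfer functions with non-negative impulse response.
\emph{Journal of Dynamic Systems, Measurement, and Control}, 113(2):313--315, 1991.

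\bibitem{Mayne}
D.~Q. Mayne, M.~M. Seron, and S.~Rakovi\'c.
Robust model predictive control of constrained linear systems with bounded disturbances.
\emph{Automatica}, 41(2):219--224, 2005.

\bibitem{Sugihara}
T.~Sugihara.
Standing stabilizability and stepping maneuver in planar bipedalism based on the best COM-ZMP regulator.
In \emph{IEEE International Conference on Robotics and Automation}, pages 1966--1971, 2009.

\bibitem{TaghavianLCM}
H.~Taghavian, R.~Drummond, and M.~Johansson.
Logarithmically completely monotonic rational functions.
arXiv:2302.08773, 2023.

\bibitem{TaghavianDT}
H.~Taghavian and M.~Johansson.
External positivity of discrete-time linear systems: Transfer function conditions and output feedback.
\emph{IEEE Transactions on Automatic Control}, 68:6649--6663, 2023.

\bibitem{Villa2019}
N.~A. Villa, J.~Englsberger, and P.-B. Wieber.
Sensitivity of legged balance control to uncertainties and sampling period.
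arXiv:1907.01805, 2019.

\bibitem{Villa2017}
N.~A. Villa and P.-B. Wieber.
Model predictive control of biped walking with bounded uncertainties.
In \emph{IEEE-RAS International Conference on Humanoid Robots}, pages 836--841, 2017.

\bibitem{Handbook}
P.-B. Wieber, R.~Tedrake, and S.~Kuindersma.
Modeling and control of legged robots.
In \emph{Springer Handbook of Robotics}, pages 1203--1234. Springer, 2016.

\end{thebibliography}

\end{document}
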